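# How Many Documents Certify That Two SAEs Have the Same Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse autoencoders (SAEs) can agree on an evaluation sample and still have different dictionaries, because the correspondence between their latents is fitted to that sample. We determine how much data rules this out. For codes of width $m$ with at most $k$ active latents, the answer is governed by $r=\lfloor\log_2k\rfloor+2$. Approximate agreement on every set of $r$ tokens forces a small energy-weighted transport discrepancy on every context, with constants independent of width; $r-1$ tokens do not suffice. For fixed $k$, $\Theta(m^{1-1/r})$ documents are necessary and sufficient to distinguish zero discrepancy from a small fixed one. We also find the price of tolerating nonzero discrepancy, up to a factor $\log m$. For one-to-one matching, we obtain the sample complexity at every width and sparsity, up to logarithmic factors. With no sparsity constraint, detecting disagreement on a small fraction $\delta$ of tokens takes $m\,2^{-2\sqrt{\log_2m}}/\delta$ documents, up to such factors. No result assumes a lower bound on the energy or frequency of an individual latent.

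## 1 Introduction

SAEs trained with different seeds or widths need not learn the same features [2, 3]. Suvorikova, Latypov, Trukhan and Dorn [1] measure the difference by transporting activation energy between dictionaries, and they estimate the cost from held-out documents. Their limit theorems fix the width. Their finite-sample bound requires moment errors below the smallest latent energy, and they report that it is uninformative in their calibration study. Their larger experiments use 768 documents per topic to compare thousands of latents.

When documents are fewer than latents, a correspondence can fit the sample and fail on the population. This leaves a basic question open: if two dictionaries look the same on the sample, are they the same? A union bound over permutations answers it with order $m\log m$ documents, and estimating all cross-moments answers it with order $m$.

We show that fewer documents suffice, and we determine how many. Every disagreement between sparse dictionaries is already visible on a few tokens. The sample complexity is the waiting time for such tokens to appear together.

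**Our contributions.**

- **A width-free local-to-global inequality.** Sets of $r$ tokens control the transport discrepancy on all contexts, and $r$ is optimal for every $k$ (Section 3).
- **A confidence bound below linear sample size.** The empirical transport cost of [1] gives an upper confidence bound for the population discrepancy. The bound can be informative once $N\gg m^{1-1/r}$ (Section 4.2).
- **All sparsities at once.** For one-to-one matching, a counting argument gives a bound with nearly optimal dependence on width, sparsity and disagreement jointly. It also covers dense codes (Section 4.3).
- **Matching lower bounds.** No test can do substantially better, even if it knows both SAEs and only the input distribution is unknown (Section 4.4).

### 1.1 Related Work

**Comparing representations from samples.** Soft matching [4] and energy-weighted transport [1] couple two populations of units. Cao, Do and Thai [5] use transport to compare individual features. Pospisil et al. [6] give finite-sample bounds for rotation-invariant shape distances. Our auxiliary cost $K$ is the squared Hellinger–Kantorovich distance in its semi-coupling form [7, 8]. *We study the minimax cost of certifying agreement between latents as the width grows.*

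**Isomorphism of set systems.** Berge and Rado [9] showed that isomorphism of set families of bounded rank is decided by subfamilies of logarithmic size, with even and odd subsets as the extremal example. The same halving phenomenon underlies the bound of Frankl and Pach on null designs [10] and its quantitative use in population recovery [11]. Lemma 2 and the parity model come from this line of work. *What is new is the stable version for real activations and energy weights, and the sampling theory.*

**Testing from random samples.** Packing disjoint witnesses and thinning them is a standard route to sample-based tests [12, 13]. Our counting lemma uses the fingerprint encoding of Kleitman and Winston [14], which Blais and Seth applied to property testing [15]. Our tolerant lower bound uses moment matching, as in [16, 17]. Goldreich and Ron [18] compare collections of long strings in a normalized distance, which would be at most $2k/m$ between any two of our dictionaries. *To our knowledge, the sample complexities below were not known, even for binary codes.*

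## 2 Discrepancy Measures and Their Relationships

Two SAEs $A,B$ assign codes $h(x),g(x)\in\mathbb R_{\ge0}^m$ to each token $x$. The narrower code is padded with zeros. Throughout, each code has at most $k\le m$ nonzero entries and Euclidean norm at most one. We put
$$r=\lfloor\log_2k\rfloor+2,\qquad\text{so that}\quad 2k<2^r\le4k .$$

A *context* is a distribution $\mathcal D$ of tokens. Its moments are
$$u_j=\mathbb E h_j^2,\quad v_l=\mathbb E g_l^2,\quad w_{jl}=\mathbb E h_jg_l,\quad E_A=\sum_ju_j,\quad E_B=\sum_lv_l .$$
The activation cost is $c_{jl}=2-2w_{jl}/\sqrt{u_jv_l}\in[0,2]$. We set $c_{jl}=2$ if either energy vanishes.

**Definition 1 (Transport discrepancy [1]).** $D_0$ is the minimum of $\langle c,P\rangle$ over plans $P$ with marginals $u/E_A$ and $v/E_B$. For $\varepsilon>0$, $D_\varepsilon\ge D_0$ is the cost of the entropically regularized plan.

**Definition 2 (Relaxed cost and mismatch).** Let
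$$K(\mathcal D)=\min_{\alpha,\beta}\int\sum_{j,l}(\alpha_{jl}h_j-\beta_{jl}g_l)^2\,d\mathcal D,$$
where $\alpha,\beta$ are nonnegative matrices with $\sum_l\alpha_{jl}^2=1$ for every $j$ and $\sum_j\beta_{jl}^2=1$ for every $l$. Let $R$ be the value of $K$ after both codes are rescaled to total energy one. The *mismatch* is
$$H(\mathcal D)=\min_{\pi\in S_m}\mathcal D\{x:\ h_j(x)\ne g_{\pi(j)}(x)\text{ for some }j\}.$$

The cost $K$ divides each latent's energy among counterparts, without requiring the two shares in a pair to be equal. The mismatch is the fraction of tokens on which the best relabeling fails.

For a finite family $T$ of tokens, $K(T)$ and $H(T)$ use counting measure. Repeated tokens count as distinct members. If $E_AE_B=0$, we set $R=D_\varepsilon=0$.

**Lemma 1 (Comparison of discrepancies).** *For every context,*
$$K=\big(\sqrt{E_A}-\sqrt{E_B}\big)^2+\sqrt{E_AE_B}\,R,\qquad R\le D_0\le4\sqrt R,\qquad E_AD_0\le8H .$$

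The proof is in Appendix A. In particular, $K=0$ exactly when the total energies agree and $D_0=0$.

## 3 From Small Contexts to Whole Dictionaries

Agreement on two contexts does not imply agreement on their mixture, because the correspondences may differ. It is enough, however, to check $r$ tokens at a time.

**Theorem 1 (Sets of $r$ tokens control every context).** *There is a constant $C_k=2^{O(r^2)}$, depending only on $k$, with the following property. Let $\mathcal X_0$ be a set of tokens, and suppose $K(T)\le\kappa$ for every $T\subseteq\mathcal X_0$ with $|T|\le r$. Then every context $\mathcal D$ on $\mathcal X_0$ satisfies*
$$K(\mathcal D)\le C_k\,\kappa^{1/4}.$$

Each small set may use its own correspondence. The constant does not depend on the width, the context or the rarity of the latents. For the sparsities $k=16$ and $k=32$ used in [1], $r$ is 6 and 7.

**Proposition 1 (The parity model).** *For every $k$, there are $k$-sparse codes on $r$ tokens such that $K(T)=H(T)=0$ for every proper subset $T$, while $D_0\ge1/r$ under the uniform distribution. For $k\ge2$, they come from two SAEs with orthonormal decoders that reconstruct the same activations exactly.*

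Both proofs are in Appendix B.

**Remark 1 (Pairs of tokens can miss almost everything).** Let tokens be uniform points of $\mathbb F_q^2$. Take the latents of $A$ to be indicators of the lines $y=ax+b$, and those of $B$ to be indicators of the parabolas $y=x^2+ax+b$, all scaled by $q^{-1/2}$. Both codes are $q$-sparse and have the same token Gram matrix, so kernel alignment and Procrustes distance report perfect agreement. A line meets a parabola in at most two points, so $D_0\ge2-4/q$.

## 4 Statistical Inference for Dictionary Agreement

### 4.1 Document Sampling and Assumptions

We use the sampling model of [1] and condition on the trained SAEs. A document is a nonempty finite family of tokens, with arbitrary dependence among them. The context $\mathcal D$ is the law of a uniformly chosen token of a random document. The empirical context $\hat{\mathcal D}$ gives each of $N$ sampled documents mass $1/N$, spread evenly over its tokens. Hats denote quantities evaluated at $\hat{\mathcal D}$.

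**Assumption 1.** The documents are i.i.d., and $E_A,E_B\ge e_0$ for a constant $e_0\in(0,1]$.

The second condition bounds the ratio of peak to mean energy of a whole code. It places no restriction on individual latents.

### 4.2 A Confidence Bound for the Transport Discrepancy

**Theorem 2 (Transport certificate).** *Under Assumption 1, there is a constant $C=C(k,e_0)$ such that, for every $m$ and $N$, with probability at least $0.9$,*
$$D_0\le C\left[\Big(\hat R+\frac1N\Big)\max\Big\{1,\frac mN\Big\}^{r-1}\right]^{1/(4r+6)}.$$
*The same bound holds with $\hat D_\varepsilon$ in place of $\hat R$, for every $\varepsilon\ge0$.*

Thus, for $m^{1-1/r}\ll N\le m$, a fixed population discrepancy forces an empirical cost of order at least $(N/m)^{r-1}$. This holds although most latents may never fire in the sample. We have not optimized the outer exponent. The proof is in Appendix C.2.

### 4.3 One-to-One Matching at Every Sparsity

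The constant in Theorem 2 grows quickly with $k$. For the mismatch, we can control all parameters together.

**Theorem 3 (Matching certificate).** *There is an absolute constant $C$ such that, for i.i.d. documents and every $m$, $k$ and $N$, with probability at least $0.9$,*
$$H\le Cr^4\max_{1\le s\le r}\Big(\hat H+\frac1N\Big)^{1/s}\Big(\frac m{2^sN}\Big)^{1-1/s}.$$

By Lemma 1, this also bounds $D_0$. Taking $k=m$ covers arbitrary dense codes.

The term with index $s$ describes disagreements that take $s$ tokens to expose. They are harder to observe as $s$ grows, but hiding one uses about $2^s$ latents. The proof, in Appendix C.3, turns this tradeoff into a count. If every $s$ tokens admit a common relabeling, then the relabelings have only about $mr/2^s$ effective degrees of freedom.

### 4.4 Lower Bounds and Sample Complexity

Let $N_D^*(\eta,\delta)$ be the least number of documents from which some test distinguishes $D_0\le\eta$ from $D_0\ge\delta$. The test must err with probability at most $1/3$ on every instance satisfying Assumption 1. Define $N_H^*(\eta,\delta)$ in the same way for $H$. Put
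$$\Psi_0=\max_{2\le s\le r}\Big(\frac m{2^s}\Big)^{1-1/s},\qquad \Psi_1=\max_{2\le s\le r}\frac m{2^s}\Big(\frac\eta\delta\Big)^{1/(s-1)} .$$

**Theorem 4 (Lower bound for all tests).** *There is an absolute constant $c>0$ such that, for $m\ge3$ and $0\le\eta<\delta\le c/r$,*
$$\min\{N_D^*,N_H^*\}\ge\frac c\delta\left(\Psi_0+\frac{\Psi_1}{r\log m}\right).$$
*This holds even for known code maps whose values all have norm one.*

**Corollary 1 (Sample complexity).** *Let $m\ge3$ and $\delta\le c/r$, where $c$ is a sufficiently small absolute constant.*

1. *Fix $k$, $e_0$ and $\delta$. For all $\eta$ below a positive constant depending on them,*
$$m^{1-1/r}+\frac{m\,\eta^{1/(r-1)}}{\log m}\ \lesssim\ N_D^*(\eta,\delta)\ \lesssim\ m^{1-1/r}+m\,\eta^{1/(r-1)} .$$
*In particular, $N_D^*(0,\delta)=\Theta(m^{1-1/r})$.*

2. *For every $k$ and every $\eta\le c\delta/r^4$, with absolute implied constants,*
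$$\frac1\delta\Big(\Psi_0+\frac{\Psi_1}{r\log m}\Big)\ \lesssim\ N_H^*(\eta,\delta)\ \lesssim\ \frac{r^4\Psi_0+r^8\Psi_1}{\delta}.$$

3. *If $k\ge2^{\sqrt{\log_2m}}$, and in particular for dense codes, then up to a factor $O(r^4)$,*
$$N_H^*(0,\delta)\asymp\frac{m\,2^{-2\sqrt{\log_2m}}}{\delta}.$$

The proofs are in Appendices C.4 and C.5.

## 5 Discussion

Agreement of sparse dictionaries can be certified without estimating the correspondence between them. Rare latents reveal a disagreement through coincidences of at most $r$ tokens, and the number of such coincidences sets the sample complexity. Sparsity helps only up to $k\approx2^{\sqrt{\log_2m}}$. Beyond that point, matching sparse codes is as hard to test as matching dense ones.

These results determine rates, and their constants are too large for numerical intervals. The upper bounds are informative when the dictionaries nearly agree. For SAEs that share only some features, they apply to sub-dictionaries selected on independent data. The bounds are worst-case over dependence within documents, and they concern activation geometry only.

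Three questions remain open. The tolerant bounds differ by a factor $\log m$. We do not know the sharp joint dependence of $N_D^*$ on $k$ and $\delta$. Finally, $\hat R$ solves a convex program and $\hat H=0$ can be checked by sorting, but we give no efficient algorithm for computing $\hat H$ in general.

## References

[1] A. Suvorikova, I. Latypov, A. Trukhan, Y. Dorn. When are two SAE latents the same feature? arXiv:2611.05655, 2026.

[2] G. Paulo, N. Belrose. Sparse autoencoders trained on the same data learn different features. arXiv preprint, 2025.

[3] P. Leask et al. Sparse autoencoders do not find canonical units of analysis. ICLR, 2025.

[4] M. Khosla, A. H. Williams. Soft matching distance: a metric on neural representations that captures single-neuron tuning. UniReps, 2024.

[5] T. M. Cao, N. Do, M. T. Thai. Semantic optimal transport for sparse autoencoder feature matching and circuit compression. arXiv:2605.28567, 2026.

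[6] D. A. Pospisil, B. W. Larsen, S. E. Harvey, A. H. Williams. Estimating shape distances on neural representations with limited samples. ICLR, 2024.

[7] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math., 2018.

[8] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. J. Funct. Anal., 2018.

[9] C. Berge, R. Rado. Note on isomorphic hypergraphs and some extensions of Whitney's theorem to families of sets. J. Combin. Theory B, 1972.

[10] P. Frankl, J. Pach. On the number of sets in a null $t$-design. European J. Combin., 1983.

[11] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. Machine Learning, 2016.

[12] O. Goldreich, D. Ron. On sample-based testers. ACM Trans. Comput. Theory, 2016.

[13] E. Fischer, O. Lachish, Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. arXiv:1504.00695, 2015.

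[14] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Math., 1982.

[15] E. Blais, C. Seth. New graph and hypergraph container lemmas with applications in property testing. arXiv:2403.18777, 2024.

[16] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

[17] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. arXiv:2106.13414, 2021.

[18] O. Goldreich, D. Ron. Testing distributions of huge objects. arXiv:2212.12802, 2022.

## A Discrepancy Measures (Section 2)

**Proof of Lemma 1.** Expanding the square gives
$$K=E_A+E_B-2\max_{\alpha,\beta}\sum_{j,l}\alpha_{jl}\beta_{jl}w_{jl}. \tag{1}$$
This proves the identity. The inequalities are trivial if $E_AE_B=0$, so assume otherwise.

A *subplan* is a nonnegative matrix $Q$ with row sums at most $u_j$ and column sums at most $v_l$. Write $|Q|$ for its total mass. We can choose $\alpha,\beta$ with $\alpha_{jl}^2u_j\ge Q_{jl}$ and $\beta_{jl}^2v_l\ge Q_{jl}$. Since $w\ge0$, equation (1) gives
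$$K\le\langle c,Q\rangle+E_A+E_B-2|Q|. \tag{2}$$

Rescale the codes so that $E_A=E_B=1$. Applying (2) to an optimal plan gives $R\le D_0$. Every subplan can be completed to a plan, so
$$D_0\le\langle c,Q\rangle+2(1-|Q|). \tag{3}$$

For optimal $\alpha,\beta$, put $p_{jl}=\alpha_{jl}^2u_j$ and $q_{jl}=\beta_{jl}^2v_l$. These are probability tables, and
$$R=\sum_{j,l}(\sqrt{p_{jl}}-\sqrt{q_{jl}})^2+\sum_{j,l}\sqrt{p_{jl}q_{jl}}\,c_{jl}.$$
The subplan $\min(p,q)$ costs at most $R$ and misses mass $\frac12\|p-q\|_1\le\sqrt R$. Since $R\le2$, (3) gives $D_0\le R+2\sqrt R\le4\sqrt R$.

For the last inequality, relabel so that the identity attains $H$. Before rescaling, $\mathbb E\sum_j|h_j^2-g_j^2|\le2H$ and $|E_A-E_B|\le2H$. After rescaling, the first quantity therefore becomes some $e\le4H/E_A$, where $E_A$ is the original energy.

The diagonal subplan $\min(u_j,v_j)$ misses mass at most $e/2$. It costs at most $e$, because
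$$\sqrt{u_jv_j}\,c_{jj}\le\mathbb E(h_j-g_j)^2\le\mathbb E|h_j^2-g_j^2|.$$
Now (3) gives $D_0\le2e$. ∎

## B Small Contexts (Section 3)

Let $\Lambda$ be the set of all $2m$ latents. Write $z_\ell$ for the activation of $\ell\in\Lambda$, and put $\sigma_\ell=1$ on $A$ and $\sigma_\ell=-1$ on $B$. For a function $f$ and a set $C$, write $f(C)=\sum_{\ell\in C}f(\ell)$.

### B.1 Proof of Theorem 1

**Lemma 2 (Halving).** *Consider a family of partitions of a set $\Lambda'$ with $|\Lambda'|<2^{t+1}$, and let $f:\Lambda'\to\mathbb R$. Suppose $|f(C)|\le\epsilon$ whenever $C$ is an intersection of at most $t$ blocks, including $C=\Lambda'$. Then $|f(C)|\le M_t\epsilon$ for every block $C$ of the common refinement, where $M_t=2^{t(t+3)/2}$.*

*Proof.* The case $t=0$ is immediate. Let $t\ge1$. Any two blocks of the refinement are separated by some partition. One of them therefore lies in a block of that partition of size less than $2^t$. Induction inside this block bounds its sum by $M_{t-1}\epsilon$.

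Thus all blocks of the refinement, with at most one exception, obey this bound. Since $|f(\Lambda')|\le\epsilon$, the exception has absolute sum at most $\epsilon+(2^{t+1}-2)M_{t-1}\epsilon\le M_t\epsilon$. ∎

**Proof of Theorem 1.** By (1), $K$ is continuous in the moments. The law of large numbers therefore lets us assume that $\mathcal X_0$ is finite and that $\mathcal D$ has full support. Fix $\theta\in(0,1]$. We construct a subplan at each token and then average.

*Step 1: clusters at one token.* Fix $x\in\mathcal X_0$ and let $\Lambda_x=\{\ell:z_\ell(x)>0\}$, so that $|\Lambda_x|\le2k<2^r$. For $y\ne x$ and $\ell\in\Lambda_x$, put
$$t_\ell(y)=\frac{z_\ell(y)}{z_\ell(x)+z_\ell(y)}.$$
Join two latents when their values $t_\ell(y)$ differ by at most $\theta$, and partition $\Lambda_x$ into connected components. Within a component, the values differ by at most $2k\theta$. Across components, they differ by more than $\theta$. Hence the indicator of each component equals $\psi(t_\ell(y))$ for some $1/\theta$-Lipschitz function $\psi:[0,1]\to[0,1]$.

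*Step 2: the clusters are almost balanced.* Let $f(\ell)=\sigma_\ell z_\ell(x)^2$. Let $C$ be an intersection of components for distinct tokens $y_1,\dots,y_p$, where $p\le r-1$, with associated functions $\psi_i$. Define
$$\phi(\zeta)=\zeta_0^2\prod_{i=1}^p\psi_i\Big(\frac{\zeta_i}{\zeta_0+\zeta_i}\Big),\qquad \zeta\in\mathbb R_{\ge0}^{p+1},$$
with $\phi=0$ when $\zeta_0=0$. For $T=(x,y_1,\dots,y_p)$, we have $f(C)=\sum_{\ell\in\Lambda}\sigma_\ell\phi(z_\ell|_T)$.

Both partial derivatives of $\zeta_i/(\zeta_0+\zeta_i)$ are at most $1/\zeta_0$ in absolute value. Consequently,
$$|\phi(\zeta)-\phi(\zeta')|\le\frac{2r}\theta(\zeta_0+\zeta_0')\,\|\zeta-\zeta'\|_2 .$$
Let $\alpha,\beta$ attain $K(T)$. Since $\phi$ is homogeneous of degree two,
$$f(C)=\sum_{j,l}\big[\phi(\alpha_{jl}h_j|_T)-\phi(\beta_{jl}g_l|_T)\big].$$
By Cauchy–Schwarz,
$$|f(C)|\le\frac{2r}\theta\big(\|h(x)\|+\|g(x)\|\big)\sqrt{K(T)}\le\frac{4r\sqrt\kappa}\theta .$$

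Call the blocks of the common refinement over all $y$ *classes*. By Lemma 2, every class satisfies $|f(C)|\le4rM_{r-1}\sqrt\kappa/\theta$.

Within each class, couple as much as possible of the masses $h_j(x)^2$ and $g_l(x)^2$. The resulting matrix $Q^x$ satisfies
$$\|h(x)\|^2+\|g(x)\|^2-2|Q^x|=\sum_{\text{classes }C}|f(C)|\le\frac{8krM_{r-1}\sqrt\kappa}\theta. \tag{4}$$

*Step 3: latents in one class are similar.* Suppose $j$ and $l$ lie in the same class at $x$. Put $U=g_l(x)h_j$ and $V=h_j(x)g_l$, viewed in $L^2(\mathcal D)$. Clearing denominators in $|t_j(y)-t_l(y)|\le2k\theta$ gives $|U(y)-V(y)|\le8k\theta$. This also holds at $y=x$.

Let $p_j=\mathcal D\{h_j>0\}$ and $q_l=\mathcal D\{g_l>0\}$. Since $U-V$ vanishes where both latents are inactive, $\|U-V\|\le8k\theta(\sqrt{p_j}+\sqrt{q_l})$. Therefore
$$\sqrt{c_{jl}}=\Big\|\frac U{\|U\|}-\frac V{\|V\|}\Big\|\le\frac{2\|U-V\|}{\max\{\|U\|,\|V\|\}}\le16k\theta\left(\frac{\sqrt{p_j/u_j}}{g_l(x)}+\frac{\sqrt{q_l/v_l}}{h_j(x)}\right).$$
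We have $Q^x_{jl}\le h_j(x)g_l(x)$, and each latent has at most $k$ partners at $x$. Summing over latents of positive energy gives
$$\sum_{j,l}Q^x_{jl}\sqrt{c_{jl}}\le16k^2\theta\Big(\sum_jh_j(x)\sqrt{p_j/u_j}+\sum_lg_l(x)\sqrt{q_l/v_l}\Big).$$

*Step 4: averaging.* The matrix $Q=\mathbb E_xQ^x$ is a subplan. Cauchy–Schwarz gives $\mathbb Eh_j\le\sqrt{p_ju_j}$, and sparsity gives $\sum_jp_j\le k$. The same bounds hold for $g$. Since $c_{jl}\le\sqrt{2c_{jl}}$, we obtain $\langle c,Q\rangle\le46k^3\theta$. Combining this with (2) and (4),
$$K(\mathcal D)\le46k^3\theta+8krM_{r-1}\sqrt\kappa/\theta .$$
For $0<\kappa\le1$, take $\theta=\kappa^{1/4}$. For $\kappa=0$, let $\theta\to0$. For $\kappa>1$, use $K\le2$. The theorem follows with $C_k=46k^3+8krM_{r-1}$. ∎

### B.2 The Parity Model

Fix $2\le s\le r$. Each SAE has $G$ groups of $2^{s-1}$ latents, indexed within a group by the vectors $e\in\{0,1\}^s$ of even weight. The tokens are triples $(a,i,b)\in[G]\times[s]\times\{0,1\}$. Such a token activates only group $a$, with
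$$h_{a,e}=2^{1-s/2}\,\mathbf 1\{e_i=1\},\qquad g_{a,e}=2^{1-s/2}\,\mathbf 1\{e_i\ne b\}.$$
A filler token activates one additional latent in each SAE, with value one. All codes have norm one and at most $2^{s-2}\le k$ nonzero entries.

A context is specified by vectors $b^a\in\{0,1\}^s$ and weights $\tau_a>0$. Each token $(a,i,b^a_i)$ has probability $\tau_a$, and the filler takes the remaining mass. Call group $a$ *odd* if $b^a$ has odd weight. Let $\tau_{\rm odd}$ be the sum of $\tau_a$ over odd groups. We claim that
$$H=\tau_{\rm odd},\qquad\tau_{\rm odd}\le D_0\le2s\,\tau_{\rm odd}. \tag{5}$$

On the $s$ tokens of a group, the activation patterns of $A$ are the even vectors. Those of $B$ are the vectors with the parity of $b^a$. Even groups therefore agree. In an odd group, every relabeling fails on some token, and flipping any one coordinate gives a relabeling that fails only there. This proves the formula for $H$.

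An odd group carries energy $s\tau_a$ in each SAE, which gives the upper bound on $D_0$. Within it, a latent of $A$ and a latent of $B$ have supports of different sizes, both at most $s$. Their cost is thus at least $2-2\sqrt{1-1/s}\ge1/s$. Costs across groups equal two. This proves the lower bound.

**Proof of Proposition 1.** Take one odd group with $s=r$ and $\tau_1=1/r$, and omit the filler. Every proper subset of its tokens admits an exact relabeling, so $K=H=0$ there. By (5), $D_0\ge1/r$.

If $k\ge2$, then $r\ge3$, so the two token Gram matrices agree. Hence $h=Og$ on these tokens for an orthogonal matrix $O$. Take the model activation to be $h$, the decoders to be $I$ and $O$, and the encoders to be $\mathrm{ReLU}(h)$ and $\mathrm{ReLU}(O^\top h)$. ∎

## C Statistical Inference (Section 4)

### C.1 Sampling Facts

Let $F$ be $K$ or $H$. It is a minimum of nonnegative linear functionals of the measure, so it is monotone and superadditive. We use four facts.

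- **(F1)** $\mathbb E F(\hat{\mathcal D})\le F(\mathcal D)$. To see this, evaluate the population minimizer on the sample.
- **(F2)** Choose one uniform token from each document. The resulting family $S$ is an i.i.d. sample of size $N$ from $\mathcal D$, and $F(S)\le100N\,F(\hat{\mathcal D})$ with probability at least $0.99$. To see this, condition on the documents, evaluate the minimizer for $\hat{\mathcal D}$ on $S$, and apply Markov's inequality.
- **(F3)** Thin an i.i.d. token sample independently of its values, keeping at most $N/100$ tokens in expectation. With probability at least $0.99$, at most $N$ remain. Adding fresh tokens then couples them to a subfamily of an i.i.d. sample of size $N$.
- **(F4)** A sum of independent indicators with mean at least $\lambda$ is at least $\lambda/2-40$ with probability at least $0.99$. For $\lambda\ge80$ this is Chernoff's bound, and otherwise it is trivial.

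### C.2 Proof of Theorem 2

Scale down the code with larger total energy, so that $E_A=E_B=E\ge e_0$. This changes none of $D_0$, $\hat R$ and $\hat D_\varepsilon$. Put $\tau=K(\mathcal D)\le2$. By Lemma 1, $\tau\ge e_0D_0^2/16$, and we may assume $\tau>0$.

*A larger sample retains the discrepancy.* Let $U$ consist of $n=\max\{N,\lceil800^2m/\tau^2\rceil\}$ i.i.d. tokens. Their empirical cross-moment matrix has mean squared Frobenius error at most $1/n$. So does each empirical total energy. Since $\sum_{j,l}\alpha_{jl}^2\beta_{jl}^2\le m$, equation (1) gives
$$\mathbb E\,|K(U)/n-\tau|\le4\sqrt{m/n}\le\tau/200 .$$
Thus $K(U)\ge n\tau/2$ with probability at least $0.99$. We work on this event.

*It contains many disjoint witnesses.* Put $\kappa=(\tau/(4C_k))^4\le1$. Choose a maximal collection of disjoint subfamilies $T\subseteq U$ with $|T|\le r$ and $K(T)>\kappa$. Let $\nu$ be their number.

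By Theorem 1, the remaining tokens have cost at most $n\tau/4$. Any $\alpha,\beta$ cost at most two on each removed token. Hence $n\tau/2\le n\tau/4+2r\nu$, that is, $\nu\ge n\tau/(8r)$.

*Some witnesses survive thinning.* Keep each token with probability $p=N/(100n)$. The witnesses survive independently, each with probability at least $p^r$. By superadditivity and (F2)–(F4), with total probability at least $0.96$,
$$100N\hat K\ge\kappa\Big(\frac{n\tau p^r}{16r}-40\Big).$$
We have $N/n\ge c\,\tau^2\min\{1,N/m\}$ for an absolute constant $c$. It follows that
$$\tau^{2r+3}\le C(k)\Big(\hat K+\frac1N\Big)\max\Big\{1,\frac mN\Big\}^{r-1}.$$

*Normalization.* The mean energy of a document lies in $[0,1]$, so $\operatorname{Var}\hat E_A\le E/N$. Hence $\mathbb E\big(\hat E_A^{1/2}-E^{1/2}\big)^2\le1/N$, and the same holds for $B$. By Lemma 1 and Markov's inequality, $\hat K\le\hat R+400/N$ with probability at least $0.99$. The theorem follows from $D_0\le4\sqrt{\tau/e_0}$ and $\hat R\le\hat D_0\le\hat D_\varepsilon$. ∎

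### C.3 Proof of Theorem 3

Call a finite family of tokens *consistent* if $H$ vanishes on it. Call it *$s$-consistent* if every subfamily of at most $s$ tokens is consistent. Thus $H(U)$ is the least number of deletions that make $U$ consistent.

Let $\Pi_S$ be the partition of $\Lambda$ by activation vectors on $S$. Then $S$ is consistent exactly when $\sigma$ sums to zero on every block of $\Pi_S$.

Let $\omega_S(x)$ be the least number of entries of $(z_\ell(x))_{\ell\in\Lambda}$ that must be changed to make this vector constant on the blocks of $\Pi_S$. Put $d_s=2mr/2^s$, and note that $d_s\ge1$ for $s\le r$.

**Lemma 3 (Extension).** *Let $U$ be $s$-consistent, and let $S\subseteq V\subseteq U$ with $V$ consistent. If $x\in U$ and $\omega_S(x)<2^s$, then $V\cup\{x\}$ is consistent. In particular, every $r$-consistent family is consistent.*

*Proof.* If $s=0$, the token $x$ splits no block and there is nothing to prove. Otherwise, let $(y_\ell)$ be a changed vector attaining $\omega_S(x)$. Fix a value $t$ and put
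$$f(\ell)=\sigma_\ell\mathbf 1\{z_\ell(x)=t\}-\sigma_\ell\mathbf 1\{y_\ell=t\}.$$
The support of $f$ has fewer than $2^s$ elements. The second term sums to zero on every block of $\Pi_V$, because $V$ is consistent and $y$ is constant on those blocks.

Let $C$ be a block of $\Pi_T$, where $T\subseteq V$ and $|T|\le s-1$. The first term sums to zero on $C$, because $T\cup\{x\}$ is consistent. The second does too, because $C$ is a union of blocks of $\Pi_V$. So $f(C)=0$.

Apply Lemma 2 on the support of $f$, with $\epsilon=0$. It shows that $f$ sums to zero on every block of $\Pi_V$, and hence so does its first term. As $t$ was arbitrary, $V\cup\{x\}$ is consistent.

For the last claim, add tokens one at a time and use $\omega_\varnothing(x)\le2k<2^r$. ∎

**Lemma 4 (Counting).** *If $U$ is $s$-consistent, then at most $\binom{n+\lfloor d_s\rfloor}{n}$ maximal consistent subfamilies of $U$ omit exactly $n$ tokens.*

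*Proof.* We encode such a subfamily $V$. Scan $U$ in a fixed order, starting with $S=\varnothing$. At each token $x$, proceed as follows.

- If $\omega_S(x)<2^s$, record nothing. By Lemma 3 and maximality, $x\in V$.
- If $\omega_S(x)\ge2^s$ and $x\notin V$, record $0$.
- If $\omega_S(x)\ge2^s$ and $x\in V$, record $1$ and add $x$ to $S$.

The record determines $V$ and contains exactly $n$ zeros.

When $x$ is added to $S$, it splits blocks of $\Pi_S$. In each block, charge every latent outside one largest part. This makes $\omega_S(x)\ge2^s$ charges.

The new block of a charged latent has at most half the size of its old block. It also has size at most $2k$, since $x$ is nonzero either on it or on the largest part. Each latent is therefore charged at most $1+\lfloor\log_22k\rfloor=r$ times. So the record contains at most $2mr/2^s=d_s$ ones.

Append ones until there are exactly $\lfloor d_s\rfloor$. The decoder never reads the appended bits, so the encoding remains injective. ∎

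**Lemma 5 (Subsampling).** *There is an absolute constant $q_0$ with the following property. Let $U$ be $s$-consistent with $s\le r$, and suppose $q=H(U)/d_s\ge q_0$. Let $U'$ keep each token independently with probability $1/2$, and put $\gamma=q^{-1/3}$. Then*
$$\Pr\{H(U')<(1-\gamma)H(U)/2\}\le\gamma .$$

*Proof.* Write $d=d_s$. We have $H(U')=\min_V|U'\setminus V|$, where $V$ ranges over the maximal consistent subfamilies of $U$. Each $V$ omits some number $n\ge H(U)$ of tokens. By Hoeffding's inequality, $|U'\setminus V|<(1-\gamma)n/2$ has probability at most $e^{-\gamma^2n/2}$.

Now use Lemma 4 and the identity $\sum_n\binom{n+D}{n}t^n=(1-t)^{-D-1}$, with $D=\lfloor d\rfloor$ and $t=e^{-\gamma^2/4}$. The failure probability is at most
$$e^{-\gamma^2H(U)/4}\big(1-e^{-\gamma^2/4}\big)^{-d-1}\le\Big(e^{-q^{1/3}/4}\,(8q^{2/3})^2\Big)^d .$$
Here we used $\gamma^2H(U)=dq^{1/3}$ and $d\ge1$. The right side is at most $\gamma$ for large $q$. ∎

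**Proof of Theorem 3.** Assume $\delta=H(\mathcal D)>0$. Put $y=N\delta/200$, $y_i=2^iy$ and $\Gamma=C_1r^3$, where $C_1$ is a large absolute constant.

Let $s_i$ be the least integer $s\ge0$ with $y_i\ge\Gamma d_s$. When $i$ decreases by one, $s_i$ increases by at most one, and by exactly one once it is positive. If $s_i\ge1$, then $y_i<2\Gamma d_{s_i}$.

*Nested samples.* Let $S_I$ consist of $\lfloor2^IN/100\rfloor$ i.i.d. tokens. There are finitely many permutations, so the law of large numbers lets us choose $I$ with $s_I=0$ and $\Pr\{H(S_I)\ge y_I\}\ge0.99$. Obtain $S_{i-1}$ from $S_i$ by keeping each token with probability $1/2$. Fact (F3) applies to $S_0$.

*The procedure.* Start from $U_I=S_I$. At step $i\ge1$, choose a maximal collection of disjoint inconsistent subfamilies of $U_i$, each of size at most $s_i$.

- If the collection has at least $y_i/(16r^2)$ members, stop.
- Otherwise, delete its tokens. The remainder $U_i'$ is $s_i$-consistent. Continue with $U_{i-1}=U_i'\cap S_{i-1}$.

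*The mismatch persists until the procedure stops.* We track the ratio of the current mismatch to $y_i$, which starts at one or more. Consider the steps with $s_i\le r$.

Deletions occur in at most $r$ of these steps, and each lowers the ratio by at most $1/(16r)$. While the ratio is at least $1/2$, Lemma 5 applies. Except with probability $\gamma_i$, subsampling then multiplies the ratio by at least $1-\gamma_i$, where $\gamma_i=(2d_{s_i}/y_i)^{1/3}$.

The terms $\gamma_i$ with $s_i=0$ form a geometric series, and there are at most $r$ others. Hence
$$\sum_i\gamma_i\le(r+5)(2/\Gamma)^{1/3}\le0.01 .$$
By induction, except with probability $0.01$, the ratio stays above $0.99-1/16>1/2$.

On this event, the procedure cannot pass a step with $s_i=r$, since Lemma 3 would give $H(U_i')=0$. So it either stops with $1\le s_i\le r$, or it reaches $U_0$ with $H(U_0)\ge y/2$.

*Conclusion.* Suppose it stops at step $i$ with $s_i=s$. The chosen subfamilies survive to $S_0$ independently, each with probability at least $2^{-is}$. Their expected number is at least
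$$\frac{y_i2^{-is}}{16r^2}=\frac y{16r^2}\Big(\frac y{y_i}\Big)^{s-1}\ge\lambda_s:=\frac y{16r^2}\Big(\frac y{2\Gamma d_s}\Big)^{s-1}.$$
Each survivor contributes at least one to $H(S_0)$. If the procedure does not stop, then $H(S_0)\ge y/2\ge\lambda_1$.

By (F2)–(F4), with total probability at least $0.95$, we have $100N\hat H\ge\min_{1\le s\le r}\lambda_s/2-40$. For some $s$, therefore,
$$y^s\le32r^2\,(100N\hat H+40)\Big(\frac{4C_1r^4m}{2^s}\Big)^{s-1}.$$
Take $s$-th roots and divide by $N$. ∎

### C.4 Proof of Theorem 4

We use single-token documents in the parity model, with $2\le s\le r$ and $G=\lfloor(m-1)/2^{s-1}\rfloor$. If $G\ge1$, then $G\ge m/2^s$. If $G=0$, the corresponding terms of $\Psi_0$ and $\Psi_1$ are at most one, and the first bound below with $s=2$ covers them.

Given its parity, each $b^a$ will be uniform. Any $s-1$ of its coordinates are then uniform, whatever the parity.

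*The term $\Psi_0$.* Take $\tau_a=\delta/G$. Under the null, all groups are even. Under the alternative, all are odd. By (5), both $D_0$ and $H$ vanish under the null and are at least $\delta$ under the alternative.

The two samples can be coupled to agree unless all $s$ tokens of some group appear. This has probability at most $G(N\delta/G)^s$. A test needs total variation at least $1/3$, so $N\ge G^{1-1/s}/(2\delta)$.

*The term $\Psi_1$: two priors.* Assume $\eta>0$. Put
$$n=100N,\qquad L=\lceil\log_2m\rceil+3,\qquad\beta=\frac1{100sL},\qquad\theta=\frac{4\delta n}{G\beta}.$$
We show that no test exists if
$$\theta\le\frac1{6400}\Big(\frac\eta\delta\Big)^{1/(s-1)}. \tag{6}$$
Rearranging (6) then gives the required bound.

Let $\lambda_0=\theta\beta$, and let $\lambda_i=\beta i^2$ for $1\le i\le L$. Lagrange interpolation gives weights $\xi_i$ such that $P(\lambda_0)=\sum_{i=1}^L\xi_iP(\lambda_i)$ for every polynomial $P$ of degree less than $L$. Since $0<\theta<1$,
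$$|\xi_i|\le\prod_{\substack{1\le j\le L\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$
Define a probability vector $(p_0,\dots,p_L)$ by $p_i=p_0|\xi_i|(\lambda_0/\lambda_i)^s$ for $i\ge1$. Then
$$\sum_{i\ge1}p_i\le3\theta^2,\qquad\sum_{i\ge1}p_i\lambda_i\le4\lambda_0\theta^{s-1}. \tag{7}$$

Each group independently draws an index $i(a)$ from $p$. Under the alternative prior, the group is odd exactly when $i(a)=0$ or $\xi_{i(a)}<0$. Under the null prior, every parity is reversed. Set
$$\tau_a=\lambda_{i(a)}/n',\qquad n'=n+s\sum_a\lambda_{i(a)}.$$

*The priors are separated.* Note that $G\lambda_0=4\delta n$. Under the null prior, (7) gives $\mathbb E\tau_{\rm odd}\le16\delta\theta^{s-1}$. By Markov's inequality and (6), with probability at least $0.99$,
$$2s\,\tau_{\rm odd}\le3200s\,\delta\theta^{s-1}\le\eta .$$

Under the alternative prior, at least $G/2$ groups have index zero, except with probability $6\theta^2<0.01$. Also $\mathbb E(n'-n)\le8s\delta n$. Hence $n'\le2n$ except with probability $0.01$, provided $\delta\le1/(800r)$. On these events, $\tau_{\rm odd}\ge\delta$.

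By (5), each prior satisfies its hypothesis, for both $D_0$ and $H$, with probability at least $0.98$.

*The priors are indistinguishable.* Draw a Poisson number of tokens with mean $n'$. With probability at least $0.99$ there are at least $N$ of them, so any test can be run on this sample. The filler count is Poisson with mean $n$ under both priors, and the groups are independent. The $s$ tokens of group $a$ have independent Poisson counts $n_1,\dots,n_s$ with mean $\lambda_{i(a)}$.

Consider one group. Outcomes with some zero count have equal probabilities under both priors. Suppose instead that all counts are positive, with total $t\ge s$. For each parity, the two probabilities differ in absolute value by
$$\frac{p_0\lambda_0^s}{\prod_jn_j!}\Big|\phi_t(\lambda_0)-\sum_{i\ge1}\xi_i\phi_t(\lambda_i)\Big|,\qquad\phi_t(\lambda)=e^{-s\lambda}\lambda^{t-s}.$$
Given the parity, $b^a$ is uniform under both priors and carries no further information.

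Expand the exponential. All monomials of degree less than $L$ cancel. The sum of $1/\prod_jn_j!$ over count vectors with total $t$ is at most $s^t/t!$. The total variation for one group is therefore at most
$$3L\sum_{t+u\ge L}\frac{(s\lambda_L)^{t+u}}{t!\,u!}=3L\sum_{v\ge L}\frac{(L/50)^v}{v!}\le6L\cdot16^{-L}.$$
Over $G\le m$ groups, it is less than $0.01$. A test with error at most $1/3$ would make it at least $1/3-0.06$, a contradiction. ∎

### C.5 Proof of Corollary 1

The lower bounds are those of Theorem 4, with $s=r$ for part 1.

*Part 1.* Reject when $\hat R>200\eta$. For the analysis, equalize the total energies as in Appendix C.2.

Under the null, (F1) and Lemma 1 give $\mathbb E\hat K\le E\eta$, so $\hat K\le100E\eta$ with probability at least $0.99$. By Chebyshev's inequality, $\hat E_A,\hat E_B\ge E/2$ except with probability $8/(Ne_0)$. On these events, Lemma 1 gives $\hat R\le200\eta$.

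Under the alternative, Theorem 2 gives, with probability at least $0.9$,
$$\hat R\ge c_1\min\{1,N/m\}^{r-1}-1/N,$$
where $c_1=c_1(k,e_0,\delta)>0$. This exceeds $200\eta$ when $\eta\le c_1/400$ and $N\ge C(m^{1-1/r}+m\eta^{1/(r-1)})$, for a large enough $C=C(k,e_0,\delta)$.

*Part 2.* Reject when $\hat H>100\eta$. By (F1), the null error is at most $0.01$. Suppose that the test accepts under the alternative and that the bound of Theorem 3 holds. Then, for some $1\le s\le r$,
$$\delta\le C'r^4\max\{\eta,1/N\}^{1/s}\Big(\frac m{2^sN}\Big)^{1-1/s}.$$
If the maximum is $1/N$, this forces $N\lesssim r^4\Psi_0/\delta$. If the maximum is $\eta$, the condition $\eta\le c\delta/r^4$ excludes $s=1$, and $s\ge2$ forces $N\lesssim r^8\Psi_1/\delta$. For larger $N$, the test therefore rejects with probability at least $0.9$.

*Part 3.* Put $L=\log_2m$. Then
$$\log_2\big[(m/2^s)^{1-1/s}\big]=L+1-s-L/s .$$
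We always have $s+L/s\ge2\sqrt L$. The value $s=\lceil\sqrt L\,\rceil$ lies in $[2,r]$ and gives $s+L/s\le2\sqrt L+1$. Hence $\Psi_0\asymp m\,2^{-2\sqrt L}$, and part 2 with $\eta=0$ completes the proof. ∎
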